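# Hidden Identifiers: Every Longitudinally Private Protocol Contains a Permanent Randomized Response

Claude

*Autonomous unpublished manuscript*

## Abstract

RAPPOR set three goals for collecting statistics from clients: accurate estimates, differential privacy over a client's lifetime, and reports that cannot be linked to one another. We determine how far these goals are compatible, for arbitrary stateful clients and arbitrary decoders.

We prove that every longitudinally private protocol contains a hidden permanent randomized response. If an attacker can re-identify only $\Lambda$ clients in a crowd, then the protocol can be simulated, up to a residual of the size allowed by splitting the privacy budget among rounds, from one memoized message that takes $O(\Lambda)$ values in that crowd. For every statistical task and long collections, the shortest identifier that the reports must carry therefore equals the shortest one-time private report, up to an additive constant number of bits.

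For estimating the frequencies of $d$ strings to within $\alpha$, we obtain the optimal number of re-identified clients up to a constant factor. In a large crowd it is $\Theta(\alpha^{-1}\ln d)$, and it remains so until the population is as large as budget splitting requires.

## 1 Introduction

An operator who asks the same private question every day must keep the noise in the answers from averaging out. The RAPPOR system of Erlingsson, Pihur and Korolova [15] does this by memoization. Each client randomizes its value once and derives all later reports from this *permanent randomized response*.

For a yes-or-no question, the memoized answer is one bit, which does little to pick a client out of a crowd. For a question about strings it is much longer, and it can act as a cookie. RAPPOR therefore adds an *instantaneous randomized response* to each report. Its authors caution that large Bloom filters and small cohorts may still permit tracking. Naor and Vexler [17] confirmed this, and asked how much trackability accuracy and lifetime privacy force on every protocol.

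A client has many options besides memoization. It can rotate its secrets, let its state drift, or correlate its noise in any other way. We show that these options can reduce re-identification by at most a constant factor, unless the population is large enough for the privacy budget to be usefully split among rounds.

### 1.1 Counting Re-identified Clients

Suppose that $N$ clients hold the same value. On a random half of the days they report from work, where their names are known. On the other days they report from home. An attacker tries to name the owner of each set of home reports.

The *link number* $\Lambda_N$ is the expected number of correct names. Blind guessing achieves $1$, a $b$-bit cookie achieves about $\min(2^b,N)$, and a serial number achieves $N$. Thus $\log_2\Lambda_N$ is the effective length of the identifier carried by the reports.

### 1.2 The Price of Longitudinal Privacy

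Consider any protocol whose $T$ reports are jointly $\epsilon$-differentially private.

- **A hidden permanent response.** We extract an $\epsilon$-private permanent response that takes $O(\Lambda_N)$ values among $N$ clients. For $\epsilon\le1$, it reproduces the distribution of a report with average squared error $O(\epsilon^2/T)$ (Theorem 1). For long collections, minimizing linkability is then the same problem as minimizing the alphabet of a one-time protocol, whatever the task (Corollary 1). For small $\epsilon$ the simulation can be made exact at every $T$ (Theorem 2).

- **A tight law for frequent strings.** One collection needs about $n_0=\ln d/(\alpha\epsilon)^2$ clients to estimate all frequencies to within $\alpha$ [4]. For $\epsilon\le 1$, $d\ge\alpha^{-2}$ and $n_0\lesssim n\lesssim Tn_0$, the optimal link number with $n$ clients per round is
$$\Theta\Big(1+\min\Big\{\frac{\ln d}{\alpha},\ \frac{Nn_0}{n}\Big\}\Big).$$
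It falls to $\Theta(1)$ when $n\gtrsim Tn_0$ (Theorem 3).

- **A constant fraction of the population.** Without a public random seed the price is higher. For constant $\epsilon$, a large domain and $T$ above an absolute constant, every protocol with order-optimal error for each value allows $\Omega(n)$ of its $n$ clients to be re-identified (Theorem 4).

Section 2 describes the two-stage algorithm, and Section 3 defines linkability. Section 4 proves the structure theorem and Section 5 derives the tight bounds. We then discuss limitations and related work. Throughout, $c$ and $C$ are positive absolute constants that may change between occurrences.

## 2 The Fundamental Two-Stage Algorithm

A client holds a value $v\in[d]$. A *protocol* is a family of distributions $P_v$ on a finite set of transcripts $Z=(Y_1,\dots,Y_T)$, where $Y_t$ is the report in round $t$. This allows arbitrary client state. The protocol is *$\epsilon$-private* if $P_v(z)\le e^\epsilon P_{v'}(z)$ for all $v,v',z$.

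All clients run the same code with independent coins. Anything client-specific that the decoder needs, such as a cohort number, is part of the report. The protocol may also use a *public seed* with finitely many values, for example to choose hash functions. The seed is common to all clients and known to the attacker. Privacy must hold for every seed.

A *task* assigns a set of acceptable answers to each distribution $p$ on $[d]$. In each round, a decoder receives the seed and that round's reports from $n$ clients whose values are drawn independently from $p$. The protocol *solves the task with failure probability $\delta$* if, for every round and every $p$, the answer is acceptable with probability at least $1-\delta$. Each round must be useful by itself because the set of clients being analyzed changes from day to day.

Fix the seed and any reference value $v_0$. Let $\mu=P_{v_0}$, with support $\Omega$ and marginals $\mu_t$. Unless stated otherwise, expectations and $L^2$ norms $\|\cdot\|$ are taken under $\mu$. Put
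$$g_v=P_v/\mu,\qquad g_{v,t}=E[g_v\mid Y_t],\qquad \rho=e^\epsilon-1 .$$
Then $g_{v,t}$ is the density of the round-$t$ report with respect to $\mu_t$. Privacy gives $g_v\ge e^{-\epsilon}$ and $|g_v-1|\le\rho$. For $p\in\mathbb R^d$ write $g_{p,t}=\sum_vp_vg_{v,t}$. Since Kullback–Leibler divergence is at most $\chi^2$ divergence, any densities $f$ and $g$ with $g\ge e^{-\epsilon}$ satisfy
$$\mathrm{KL}(f\mu_t\,\|\,g\mu_t)\le e^\epsilon\|f-g\|^2. \tag{1}$$

Given a channel $\psi(s\mid z)$, extend $\mu$ to pairs $(Z,S)$ by drawing $S\sim\psi(\cdot\mid Z)$. The *two-stage algorithm* for $\psi$ runs as follows.

1. **Signal.** Draw $Z\sim P_v$ and keep it secret.
2. **Permanent randomized response.** Draw $S\sim\psi(\cdot\mid Z)$. Memoize $S$ and discard $Z$.
3. **Instantaneous randomized response.** In round $t$, send a fresh sample from $\mu(Y_t=\cdot\mid S)$.

Step 3 does not use $v$, so this algorithm is $\epsilon$-private. The density of its permanent response is $h_v=E[g_v\mid S]$, and the density of its round-$t$ report is $E[h_v\mid Y_t]$. The part of the original report that it fails to reproduce is the mean-zero *residual*
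$$r_{v,t}=g_{v,t}-E[h_v\mid Y_t]=E[g_v-h_v\mid Y_t]. \tag{2}$$
Our goal is a channel $\psi$ with few outputs and a small residual.

### 2.1 Modifications

We use two variants.

- **One-time version.** The client sends $S$ itself. The decoder picks $t$ uniformly, performs Step 3 for each client, and runs the original round-$t$ decoder.
- **Exact version.** The client tosses a fair coin once. On heads it runs the two-stage algorithm, with $S$ drawn from the density $2h_v-1$. On tails it sends a transcript drawn from $(1+G_v)\prod_t\mu_t$, where $G_v$ is uniformly small and carries the residual. Theorem 2 constructs $G_v$.

## 3 Linkability of Reports

Let $(A,B)$ be a pair of finite random variables, and let $(A_i,B_i)$, $i\le N$, be independent copies. An attacker sees $A_1,\dots,A_N$ and $B_I$ for a secret uniform index $I$, and guesses $I$. Define $\Lambda_N(A;B)$ to be $N$ times her best success probability. It is the expected number of correct guesses when she applies her rule to each $B_i$, and it is at least $1$.

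For a protocol, let $Z\sim\mu$, let $J$ be a uniformly random subset of $[T]$, and define
$$\Lambda_N=E_J\,\Lambda_N(Z_J;Z_{J^c}),\qquad \Lambda_N^{\rm next}=\frac1T\sum_{t}\Lambda_N(Y_{<t};Y_t).$$
In the second attack, one new report must be matched to its sender's history. If there is a seed, both quantities are also averaged over it.

**Lemma 1.** *Let $L(a,b)=P(a,b)/(P(a)P(b))$.*

*(a) $E\min\{L(A,B),N\}\le2\Lambda_N(A;B)$.*

*(b) If $A$ and $B$ are independent given $S$, then $\Lambda_N(A;B)$ is at most the expected number of distinct values among $N$ independent copies of $S$.*

*Proof.* (a) Guess $i$ with probability proportional to $L(A_i,B_I)$. Given $I$ and $(A_I,B_I)$, the score of each wrong index has mean $1$. By Jensen's inequality, the success probability is at least $E[L/(L+N-1)]\ge E\min\{L,N\}/(2N)$.

(b) Also reveal $S_1,\dots,S_N$ and $S_I$. Given everything the attacker sees, $I$ is uniform on $\{i:S_i=S_I\}$. Each distinct value therefore contributes $1/N$ to her success probability. ∎

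The next lemma shows that the choice of $v_0$, and the assumption that the crowd shares one value, matter little.

**Lemma 2.** *Replace the law of each $(A_i,B_i)$ by a known law $P_i$ that is pointwise within a factor $e^{\pm\epsilon}$ of $P$. Then the link number changes by at most a factor $e^{\pm3\epsilon}$.*

*Proof.* The link number is $\sum_bE\max_iP_i(b\mid A_i)$. Replacing $P_i(b\mid\cdot)$ by $P(b\mid\cdot)$ costs a factor $e^{\pm2\epsilon}$. If $P(b\mid A)>x$ has probability $q$ under $P$, then the maximum exceeds $x$ with probability between $\chi(e^{-\epsilon}q)$ and $\chi(e^\epsilon q)$, where $\chi(q)=1-(1-\min\{q,1\})^N$. Since $\chi$ is concave and $\chi(0)=0$, both lie within a factor $e^{\pm\epsilon}$ of $\chi(q)$. Integrate over $x$. ∎

## 4 Extracting the Permanent Randomized Response

The proof uses a random walk on transcripts, which resamples one half of the reports given the other half and then does the reverse. If linking is hard, this walk has few slowly varying eigenfunctions. On the other hand, a sum of per-report statistics changes little in one step, and such sums are what detect the residual. It remains to convert a bound on the number of eigenfunctions into a bound on the number of values of $S$, without any logarithmic loss.

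### 4.1 Partitioning a Markov Chain

Let $Q$ be a reversible transition matrix on a finite set, with positive stationary distribution $\pi$. In this subsection norms and expectations refer to $\pi$. The Dirichlet form is
$$\mathcal E(f)=\langle f,(I-Q)f\rangle=\tfrac12\sum_{a,b}\pi(a)Q(a,b)(f(a)-f(b))^2 .$$

**Lemma 3.** *There is a channel from the state to a variable $S$ with at most $48\operatorname{tr}Q^2$ values such that $E\operatorname{Var}(f\mid S)\le C\,\mathcal E(f)$ for every function $f$.*

*Proof.* Let $(f_i)$ be an orthonormal eigenbasis of $Q$, with eigenvalues $\lambda_i$. Let $V$ be the span of the $f_i$ with $\lambda_i>1/2$. Then $1\le\dim V\le4\operatorname{tr}Q^2$, and
$$\|f\|^2\le2\mathcal E(f)\qquad(f\perp V). \tag{3}$$

*Choosing centers.* For each state $a$, define the vectors
$$u_a=(f_i(a))_{\lambda_i>1/2},\qquad x_a=(\lambda_if_i(a))_{\lambda_i\le1/2},\qquad y_a=\Big(\frac{f_i(a)}{\sqrt{1-\lambda_i}}\Big)_{1/2<\lambda_i<1}.$$
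Let $M_a$ be block diagonal, with blocks $x_ax_a^\top$ and $\frac12\sum_bQ(a,b)(y_a-y_b)(y_a-y_b)^\top$. We have $E\,u_au_a^\top=I$. The two blocks of $E\,M_a$ are $\operatorname{diag}(\lambda_i^2)$ and $I$, so $E\,M_a\preceq I$ and $\operatorname{tr}E\,M_a\le5\operatorname{tr}Q^2$.

Apply Observation 1 of the Appendix with $r=\lceil5\operatorname{tr}Q^2\rceil$. It gives $8r\le48\operatorname{tr}Q^2$ centers $a_j$ and weights $w_j>0$ such that
$$\sum_jw_j(Qf(a_j))^2\ge\|Qf\|^2\ge\tfrac14\|f\|^2\qquad(f\in V), \tag{4}$$
$$\sum_jw_j(Qf(a_j))^2\le9\|f\|^2\qquad(f\perp V), \tag{5}$$
$$\sum_{j,b}w_jQ(a_j,b)(f(b)-f(a_j))^2\le18\,\mathcal E(f)\qquad(f\in V). \tag{6}$$
In (6) we used that eigenfunctions with eigenvalue $1$ do not change along transitions.

*Routing mass from the centers.* Put $\nu(b)=\sum_jw_jQ(a_j,b)$. Write any $f$ as $f'+f''$, with $f'\in V$ and $f''\perp V$. By Jensen's inequality, $\sum_jw_j(Qf(a_j))^2\le\|f\|^2_{L^2(\nu)}$. Hence (4), (5) and the triangle inequality give $\|f'\|\le2\|f\|_{L^2(\nu)}+6\|f''\|$. With (3),
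$$\|f\|^2\le8\|f\|_{L^2(\nu)}^2+73\|f''\|^2\le8\|f\|^2_{L^2(\nu)}+146\,\mathcal E(f). \tag{7}$$

Build a network with capacity $8\nu(b)$ from a source to each state $b$, capacity $146\pi(a)Q(a,b)$ from $a$ to $b\ne a$, and capacity $\pi(b)$ from $b$ to a sink. A cut with the set of states $U$ on the sink side has capacity
$$8\nu(U)+146\,\mathcal E(\mathbf 1_U)+\pi(U^c).$$
By (7) this is at least $1$. The max-flow min-cut theorem gives a unit flow, which saturates all arcs into the sink. Let $\phi(a,b)$ be its value on the arc $(a,b)$. The total flow through $a$ is
$$\theta(a)=\pi(a)+\sum_b\phi(a,b)\le147\pi(a).$$

Draw $X_0$ according to the flow leaving the source. At state $a$, stop with probability $\pi(a)/\theta(a)\ge1/147$, and move to $b$ with probability $\phi(a,b)/\theta(a)$. Let $X_\tau$ be the last state. The expected numbers of visits solve the same linear equations as $\theta$, and the solution is unique because the walk is uniformly substochastic. Hence $X_\tau\sim\pi$, and the arc $(a,b)$ is used $\phi(a,b)$ times in expectation.

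Label the path by $S=j$ with probability $w_jQ(a_j,X_0)/\nu(X_0)$. Our channel is the conditional law of $S$ given $X_\tau$.

*Bounding the variance.* Let $f\in V$. Since $P(S=j,X_0=b)\le8w_jQ(a_j,b)$, inequality (6) gives
$$E(f(X_0)-f(a_S))^2\le144\,\mathcal E(f).$$
With $\Delta_i=f(X_i)-f(X_{i-1})$, Cauchy–Schwarz and $\sum_{j\ge1}j^{-2}<2$ give
$$(f(X_\tau)-f(X_0))^2\le2\sum_{i=1}^\tau(\tau-i+1)^2\Delta_i^2 .$$
Given the path up to $X_i$, the variable $\tau-i+1$ is dominated by a geometric variable with parameter $1/147$. Its conditional second moment is therefore bounded by an absolute constant, and
$$E(f(X_\tau)-f(X_0))^2\le C\sum_{a,b}\phi(a,b)(f(a)-f(b))^2\le C\,\mathcal E(f).$$
Thus $E\operatorname{Var}(f\mid S)\le E(f(X_\tau)-f(a_S))^2\le C\,\mathcal E(f)$ on $V$.

For general $f=f'+f''$, we have $E\operatorname{Var}(f\mid S)\le2E\operatorname{Var}(f'\mid S)+2\|f''\|^2$. Now use (3) and $\mathcal E(f)=\mathcal E(f')+\mathcal E(f'')$. ∎

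### 4.2 Universality of the Two-Stage Algorithm

The next theorem is applied to each seed separately, with $\Lambda_N$ the link number for that seed.

**Theorem 1.** *For every $\epsilon>0$, every $\epsilon$-private protocol and every $N\ge1$, there is a channel $\psi$, with outputs classified as ordinary or exceptional, such that:*

*(a) there are at most $C\Lambda_N$ ordinary values;*

*(b) $\mu(S\text{ is exceptional})\le4\Lambda_N/N$, and for all sufficiently large $N$ there are no exceptional values;*

*(c) $\sum_{t=1}^T\|r_{v,t}\|^2\le C\rho^2$ for every $v$.*

*In particular, $N$ clients with value $v_0$ hold at most $C\Lambda_N$ distinct permanent responses in expectation.*

*Proof.* Write $\Lambda=\Lambda_N$. Let $L_J$ be the likelihood ratio of Lemma 1 for the pair $(Z_J,Z_{J^c})$. For $z,z'\in\Omega$ define
$$W(z,z')=E_J\big[L_J(z_J,z'_{J^c})\,\mathbf 1\{L_J(z_J,z'_{J^c})\le N\}\big].$$
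This kernel is symmetric, because $J$ and $J^c$ have the same law. Also $\sum_{z'}\mu(z')W(z,z')\le1$ for each $z$. For independent $Z,Z'\sim\mu$, Lemma 1(a) and Jensen's inequality give
$$\eta:=1-E\,W(Z,Z')=P\big(L_J(Z_J,Z_{J^c})>N\big)\le2\Lambda/N, \tag{8}$$
$$E\,W(Z,Z')^2\le E\big[L_J(Z_J,Z_{J^c})\mathbf 1\{L_J\le N\}\big]\le2\Lambda. \tag{9}$$
Set $\mathcal D(f)=E\big[W(Z,Z')(f(Z)-f(Z'))^2\big]$.

*Removing easily linked transcripts.* Choose $K\subseteq\Omega$ to maximize
$$\Psi(K)=\sum_{z,z'\in K}\mu(z)\mu(z')W(z,z')-\tfrac12\mu(K).$$
Since $\frac12-\eta=\Psi(\Omega)\le\Psi(K)\le\frac12\mu(K)$, we have $\mu(K)\ge1-2\eta$. For $z\notin K$, let $S=z$ and call this value exceptional. This proves (b), since $\eta=0$ once $N$ exceeds every value of every $L_J$.

For $z\in K$, put $\deg(z)=\sum_{z'\in K}\mu(z')W(z,z')$. Maximality gives
$$0\le\Psi(K)-\Psi(K\setminus\{z\})\le\mu(z)\big(2\deg(z)-\tfrac12\big),$$
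so $\deg(z)\ge1/4$.

*Partitioning the rest.* If $K$ is nonempty, define a chain on it by $Q(z,z')=W(z,z')\mu(z')/\deg(z)$. It is reversible for $\pi(z)=\deg(z)\mu(z)/D$, where $D$ is the normalizing constant. By (9), $\operatorname{tr}Q^2\le32\Lambda$. On $K$ we use the channel of Lemma 3 and call its outputs ordinary. This proves (a).

On $K$ we have $\mu\le4D\pi$, and also $2D\,\mathcal E(f)\le\mathcal D(f)$. The exceptional values contribute no conditional variance. Since the conditional mean minimizes squared error, Lemma 3 gives, under $\mu$,
$$\|f-E[f\mid S]\|^2\le C\,\mathcal D(f)\qquad\text{for all }f:\Omega\to\mathbb R. \tag{10}$$

*Sums over rounds vary slowly.* Let $F(z)=\sum_t\varphi_t(z_t)$ for arbitrary functions $\varphi_t$. We claim that
$$\mathcal D(F)\le16\sum_t\|\varphi_t\|^2. \tag{11}$$
Dropping the indicator from $W$ only increases $\mathcal D(F)$. Fix $J$, and split $z=(a,b)$ and $z'=(a',b')$ along $J$ and $J^c$. The weight of $(z,z')$ becomes
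$$\mu(z)\mu(z')L_J(a,b')=\mu(b\mid a)\,\mu(a,b')\,\mu(a'\mid b').$$
This is a probability distribution under which each of $(a,b)$, $(a,b')$ and $(a',b')$ has law $\mu$.

Let $F^\pm_J=\sum_{t\in J}\varphi_t-\sum_{t\notin J}\varphi_t$. Then
$$F(a,b)-F(a',b')=2F^\pm_J(a,b')-F^\pm_J(a,b)-F^\pm_J(a',b').$$
The left side therefore has second moment at most $16\|F_J^\pm\|^2$. The signs in $F_J^\pm$ are independent and uniform, so $E_J\|F^\pm_J\|^2=\sum_t\|\varphi_t\|^2$. This proves (11).

*Using privacy.* Fix $v$, take $\varphi_t=r_{v,t}$, and let $R=\sum_t\|r_{v,t}\|^2$. By (2), and because conditional expectation is an orthogonal projection,
$$R=E[(g_v-h_v)F]=E\big[(g_v-1)(F-E[F\mid S])\big]\le\rho\,\|F-E[F\mid S]\|.$$
By (10) and (11), the right side is at most $C\rho\sqrt R$. This proves (c). ∎

**Corollary 1.** *Suppose an $\epsilon$-private protocol solves a task with $n$ clients and failure probability $\delta$, and $T\ge Ce^\epsilon\rho^2n/\gamma^2$. Then, for each $N$, a one-time $\epsilon$-private protocol solves the task with $n$ clients and failure probability $\delta+\gamma$, and $N$ clients with value $v_0$ send at most $C\Lambda_N$ distinct messages in expectation. There is also such a protocol whose alphabet size, averaged over the seed, is at most $C\sup_N\Lambda_N$.*

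*Conversely, memoizing a one-time protocol solves its task in every round, with $\Lambda_N$ at most the expected number of distinct messages.*

*Proof.* Use the one-time version of Section 2.1. By convexity, Theorem 1(c) holds for $r_{p,t}=\sum_vp_vr_{v,t}$. By (1) and Pinsker's inequality, the $n$ simulated reports and the $n$ original reports have total variation distance at most $(Cne^\epsilon\rho^2/T)^{1/2}\le\gamma$, on average over $t$. For the alphabet bound, take $N$ so large that there are no exceptional values. The converse is Lemma 1(b). ∎

For shorter collections the residual may matter. It can be restored at almost no cost in linkability.

**Theorem 2.** *There is an absolute $\epsilon_0>0$ such that the following holds for all $\epsilon\le\epsilon_0$ and all $T$ and $N$. Every $\epsilon$-private protocol has an exact version, with $|G_v|\le C\epsilon$, that is $C\epsilon$-private and has link number at most $C\Lambda_N$. For every $v$ and $t$, its round-$t$ report has exactly the original distribution. It therefore solves the same tasks with the same clients and decoders.*

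*Proof.* Take $\psi$ from Theorem 1. The functions $2r_{v,t}$ have mean zero and sup norm at most $4\rho$, and their squared norms sum to at most $C\rho^2$. Observation 2 of the Appendix gives $G_v$ with $|G_v|\le C\rho$ and $E[G_v\mid Y_t]=2r_{v,t}$ under $\prod_t\mu_t$. We take $G_{v_0}=0$.

For small $\epsilon_0$, both $2h_v-1$ and $1+G_v$ are densities lying in $1\pm C\rho$. The exact version is thus well defined and $C\epsilon$-private. Its round-$t$ density is
$$\tfrac12\big(2E[h_v\mid Y_t]-1\big)+\tfrac12(1+2r_{v,t})=g_{v,t}.$$
At $v_0$, the reports are independent given the variable that equals $S$ on heads and a fixed symbol on tails. Lemma 1(b) gives the bound on the link number. ∎

## 5 What Can We Learn Without Identifiers?

In this section $0<\epsilon\le1$ and $0<\alpha\le1/10$.

For a fixed seed, say that a protocol has an *$(m,\beta)$-sketch* if there are subspaces $U_t\subseteq L^2(\mu_t)$ of dimension at most $m$, with $m\ge1$ an integer, such that
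$$\frac1T\sum_t\operatorname{dist}(g_{v,t},U_t)^2\le\beta\qquad\text{for every }v.$$
We then write $g_{p,t}=A_tp+R_tp$, where $A_tp$ is the orthogonal projection onto $U_t$. Both $A_t$ and $R_t$ are linear in $p$.

**Lemma 4.** *For each seed and each $N$, an $\epsilon$-private protocol has*

*(a) a sketch with $m\le C\Lambda_N$ and $\beta=C\epsilon^2(1/T+\Lambda_N/N)$;*

*(b) a sketch with $m=N+1$ and $\beta=C\epsilon^2(1/T+\Lambda^{\rm next}_N/N)$.*

*Proof.* (a) With $S$ from Theorem 1,
$$g_{v,t}=1+E[(h_v-1)\mathbf 1_{\rm ordinary}\mid Y_t]+E[(h_v-1)\mathbf 1_{\rm exceptional}\mid Y_t]+r_{v,t}.$$
The first two terms lie in the span of $1$ and the functions $\mu(S=s\mid Y_t)$ for ordinary $s$. The third has squared norm at most $4\rho^2\Lambda_N/N$. Theorem 1(c) bounds the fourth.

(b) Let $M_t=E[g_v-1\mid Y_{\le t}]$. This is a martingale bounded by $\rho$, so $\sum_t\|M_t-M_{t-1}\|^2\le\rho^2$. Fix $t$, let $L$ be the likelihood ratio of $(Y_{<t},Y_t)$, and let $\ell_t=\Lambda_N(Y_{<t};Y_t)$. Define an operator on functions of the past by $Hf=E[f\,\mathbf 1\{L\le N\}\mid Y_t]$. Then
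$$g_{v,t}=1+HM_{t-1}+E[M_{t-1}\mathbf 1\{L>N\}\mid Y_t]+E[M_t-M_{t-1}\mid Y_t].$$
By Lemma 1(a), the squared Hilbert–Schmidt norm of $H$ is $E[L\mathbf 1\{L\le N\}]\le2\ell_t$, and $P(L>N)\le2\ell_t/N$.

Let $U_t$ be spanned by $1$ and the top $N$ left singular vectors of $H$. It does not depend on $v$. All remaining singular values have square at most $2\ell_t/N$. Hence
$$\operatorname{dist}(g_{v,t},U_t)^2\le3\big(4\rho^2\ell_t/N+\|M_t-M_{t-1}\|^2\big).$$
Average over $t$. ∎

### 5.1 Reporting on Frequent Strings

Call a protocol *$\alpha$-accurate* if it solves the task $\|\hat p-p\|_\infty\le\alpha$ with failure probability $1/3$. A public seed is allowed.

**Lemma 5.** *Let $d\ge\alpha^{-2}$. Suppose an $\epsilon$-private protocol is $\alpha$-accurate with $n$ clients and has an $(m,\beta)$-sketch for each seed. Let $\bar m$ and $\bar\beta$ be the averages over the seed. Then*
$$\alpha^{-1}\ln d\le C(\bar m+\alpha n\bar\beta).$$

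*Proof.* Let $k=\lfloor1/(5\alpha)\rfloor\ge2$. Choose $k$ disjoint blocks in $[d]$, each of size $\lfloor d/k\rfloor\ge\sqrt d$. Let $\xi_1,\xi_2,\dots$ be independent, each consisting of an independent uniform element from every block. Let $q(\xi)$ be the uniform distribution on the elements of $\xi$, and put
$$p=\sum_{\ell\ge1}3\cdot4^{-\ell}q(\xi_\ell).$$

In each block, the element chosen by $\xi_1$ has mass at least $3/(4k)$, and every other element has mass at most $1/(4k)$. The gap exceeds $2\alpha$, so an accurate estimate determines $\xi_1$. Let $\mathbf Y$ denote the $n$ reports of round $t$. By Fano's inequality, and since $d\ge100$,
$$I(\xi_1;\mathbf Y\mid\text{seed})\ge\tfrac13k\ln d-\ln2\ge\tfrac14k\ln d. \tag{12}$$

Now fix the seed and $t$, and let $X=A_tp$. Since $\xi_1$ is a function of $p$,
$$I(\xi_1;\mathbf Y)\le I(\xi_1;X)+I(p;\mathbf Y\mid X). \tag{13}$$

*The first term is at most $m\ln4$.* We have $X=\frac34A_tq(\xi_1)+\frac14X'$, where $X'$ has the law of $X$ and is independent of $\xi_1$. Let $\Gamma$ be an independent standard Gaussian vector in $U_t$, and let $\Phi(\sigma)=I(X;X+\sigma\Gamma)$. The chain rule gives
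$$I(\xi_1;X+\sigma\Gamma)=\Phi(\sigma)-\Phi(4\sigma).$$
The left side is nonincreasing in $\sigma$. Sum this identity over $\sigma,\sigma/4,\dots,\sigma/4^{j-1}$ and apply the capacity bound for the Gaussian channel. If $b$ bounds $\|X\|$, we obtain
$$j\,I(\xi_1;X+\sigma\Gamma)\le\Phi(\sigma/4^{j-1})\le\tfrac m2\ln(1+16^jb^2/\sigma^2).$$
Letting $j\to\infty$ gives $I(\xi_1;X+\sigma\Gamma)\le m\ln4$. Now let $\sigma\to0$ and use the lower semicontinuity of mutual information under weak convergence.

*The second term is controlled by $R_t$.* Compare the law of $\mathbf Y$ given $p$ with $n$ independent samples from the density $E[g_{p,t}\mid X]\ge e^{-\epsilon}$, where expectations are now over $p$. By (1),
$$I(p;\mathbf Y\mid X)\le en\,E\|R_tp-E[R_tp\mid X]\|^2\le en\,E\|R_tp-E\,R_tp\|^2.$$
The vector $p$ is a weighted sum of independent random point masses, and the squared weights sum to at most $1/k$. The last expectation is therefore at most $1/k$ times the average of $\|R_te_v\|^2$ over the values $v$ in the blocks.

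Averaging (13) over $t$ and the seed, and using (12), gives $\frac14k\ln d\le\bar m\ln4+en\bar\beta/k$. Finally, $k\ge1/(10\alpha)$. ∎

**Theorem 3.** *Let $d\ge\alpha^{-2}$ and $n_0=\ln d/(\alpha\epsilon)^2$. Take infima over all $\epsilon$-private $T$-round protocols that are $\alpha$-accurate with $n$ clients. All implied constants are absolute.*

*(a) If $Cn_0\le n\le cTn_0$, then for every $N$,*
$$\inf\Lambda_N=\Theta\Big(1+\min\Big\{\frac{\ln d}\alpha,\frac{Nn_0}n\Big\}\Big).$$

*(b) In the same range, $\inf\Lambda_N^{\rm next}=\Theta(1+Nn_0/n)$ for every $N\le c\,\alpha^{-1}\ln d$.*

*(c) If $n\ge CTn_0$, then one protocol has $\Lambda_N,\Lambda^{\rm next}_N\le e^{3\epsilon}$ for all $N$.*

*Proof.* *Lower bounds.* Put $B=\alpha^{-1}\ln d$, so that $\alpha n\epsilon^2=Bn/n_0$. Lemmas 4(a) and 5 give
$$B\le C\Lambda_N+CB\,\frac n{n_0}\Big(\frac1T+\frac{\Lambda_N}N\Big).$$
For $n\le cTn_0$, the term containing $1/T$ is at most $B/2$. Hence $\Lambda_N\ge c\min\{B,Nn_0/n\}$.

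For (b), use Lemma 4(b) instead. The first term on the right becomes $C(N+1)$, which is at most $B/4$ when $N\le cB$. Hence $\Lambda_N^{\rm next}\ge cNn_0/n$. Both link numbers are also at least $1$.

*Upper bounds.* We use the hashing and Hadamard construction of [3]. The seed consists of $M=\lceil13\ln(10d)\rceil$ independent random functions $H_i:[d]\to\{0,1\}^s$, where $40/\alpha\le2^s<80/\alpha$. A client is active with probability $\theta$, and otherwise sends a blank message. An active client sends a triple $(i,j,\sigma)\in[M]\times\{0,1\}^s\times\{\pm1\}$, whose density with respect to the uniform distribution is
$$1+\gamma\,\sigma(-1)^{j\cdot H_i(v)}. \tag{14}$$
We call $i$ its cohort. To estimate $p_v$, average $\sigma(-1)^{j\cdot H_i(v)}/\gamma$ within each cohort and take the median.

We check that this is $\alpha$-accurate when $\theta n\ge160M/(\alpha\gamma)^2$. Given $H_i$, each averaged term has variance at most $\gamma^{-2}$. Its mean is $p_v$ plus the mass of the other values that collide with $v$. By Markov's inequality, this extra mass exceeds $\alpha/2$ with probability at most $1/20$. By Chebyshev's inequality, a cohort with at least $80/(\alpha\gamma)^2$ members then errs by more than $\alpha$ with probability at most $1/10$.

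The same two inequalities show that, with probability at least $9/10$, all but $M/10$ cohorts have this size. Given the assignment to cohorts, their estimates are independent. By Hoeffding's inequality, more than $0.3M$ of the large cohorts err with probability at most $e^{-0.08M}\le1/(10d)$. A union bound over $v$ proves accuracy.

For (a) and (b), take $\gamma=\epsilon/4$ and $\theta=160M/(n\alpha^2\gamma^2)=O(n_0/n)$, which is at most $1$ for $n\ge Cn_0$. Memoize the message and send it in every round. This protocol is $\epsilon$-private. By Lemma 1(b), both link numbers are at most $1+\min\{2^{s+1}M,\theta N\}$.

For (c), take $\theta=1$ and $\gamma=\epsilon/(48\sqrt T)$. Apply Observation 2 with $\kappa=\epsilon/48$. It gives a transcript distribution whose marginals are all (14) and whose density with respect to the uniform product distribution lies in $1\pm\epsilon/4$. This protocol is $\epsilon$-private. A product distribution has link number $1$, so Lemma 2 completes the proof. ∎

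### 5.2 Reporting Without a Public Seed

A public seed gives an accuracy guarantee that is averaged over the hash functions. If one fixed encoding must work for every population, longer identifiers are needed, even for a weaker kind of accuracy.

**Theorem 4.** *Let $n_1=(\alpha\epsilon)^{-2}$ and $n\le cTn_1$. Suppose an $\epsilon$-private protocol without a seed satisfies $P(|\hat p_v-p_v|>\alpha)\le1/3$ with $n$ clients, for every round, every $p$ and every $v$. Then*
$$\Lambda_N\ge c\min\{d,\ \alpha^{-2},\ Nn_1/n\}\qquad\text{for every }N,$$
*and $\Lambda_N^{\rm next}\ge cNn_1/n$ for every $N\le c\min\{d,\alpha^{-2}\}$.*

*If $n\ge Cn_1$, then some such protocol has $\Lambda_N=O(1+\min\{d,Nn_1/n\})$. This is optimal up to a constant whenever $N\le\epsilon^2n$ or $d\le\alpha^{-2}$.*

*Proof.* We show that every $(m,\beta)$-sketch satisfies
$$m\ge c\min\{d,\alpha^{-2}\}\qquad\text{or}\qquad\beta\ge c\,\epsilon^2n_1/n. \tag{15}$$
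The two lower bounds then follow from the two parts of Lemma 4.

Put $k=4(m+1)$. We may assume $k\le\min\{d,\alpha^{-2}/7\}$, since otherwise the first alternative holds. Restrict attention to the first $k$ values, and choose $t$ with $\sum_{v\le k}\|R_te_v\|^2\le k\beta$. Let $\Pi$ be the orthogonal projection of $\mathbb R^k$ onto
$$\Big\{x:\ A_tx=0,\ \sum_vx_v=0\Big\}.$$
Its rank is at least $3k/4$, so at least $k/2$ indices have $\Pi_{vv}\ge1/2$. Multiplying by $\Pi$ does not increase the Hilbert–Schmidt norm, so one of these indices has $\|R_t\Pi e_v\|^2\le2\beta$.

The vector $x=5\alpha\Pi e_v$ has coordinate sum zero, $x_v>2\alpha$, and $\|x\|_1\le5\alpha\sqrt k<2$. It is therefore the difference of two distributions $p$ and $p'$. By (1), their round-$t$ reports have divergence at most $e\|R_tx\|^2\le50e\alpha^2\beta$. An accurate decoder distinguishes $p$ from $p'$ with advantage at least $1/3$. Pinsker's inequality gives $50en\alpha^2\beta\ge2/9$, which proves (15).

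For the upper bound, memoize (14) with one cohort, a fixed injective $H_1$ with $2^s<2d$, $\gamma=\epsilon/4$ and $\theta=Cn_1/n$. There are no collisions, and Chebyshev's inequality gives the accuracy. Lemma 1(b) gives the link number. ∎

For constant $\epsilon$, $n=\Theta(n_1)$, $d\ge n$ and $T$ above a constant, Theorem 4 gives $\Lambda_n=\Omega(n)$.

## 6 Attack Models and Limitations

The attacker in our lower bounds is passive. She knows the code and the seed, and needs no access to client state. She also needs few reports: the lower bounds of Theorem 3 apply to any $\lceil Cn/n_0\rceil$ of the rounds, which is a constant number when $n=O(n_0)$.

The quantity $\Lambda_N$ concerns two interleaved sets of reports. For an attacker who must link the future to the past, our lower bounds are those for $\Lambda_N^{\rm next}$. They have the same order when $n=O(n_0)$, but we have not determined the optimal past-to-future link number for larger $n$. Our upper bounds hold for every split of the rounds.

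The lower bounds of Section 5 extend to $(\epsilon,\delta)$-differential privacy when $\delta\le1/(24n)$ and the failure probability is $1/4$. Clip each $P_v$ to lie between $e^{-\epsilon}\mu$ and $e^\epsilon\mu$, and restore its total mass within those limits. This moves $P_v$ by at most $2\delta$ in total variation and leaves $\mu$ unchanged. The lower-bound proofs use privacy only through these limits.

We assume that a client's value stays fixed. The lower bounds therefore also cover protocols for changing values, but the constructions do not. We do not treat interactive protocols, secure aggregation or computationally bounded attackers. Finally, the constants in Lemma 3 are large, so $\epsilon_0$ in Theorem 2 is small. The results give orders of growth and are not numerical estimates for a deployed system.

## 7 Related Work

The two-stage design and the concern about tracking come from RAPPOR [15]. Later memoization schemes include those of Ding, Kulkarni and Yekhanin [12] and Arcolezi et al. [2]. Dwork, Naor and Vadhan [14] showed that state is necessary for privately answering many counting queries.

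The closest work is that of Naor and Vexler [17]. They define untrackability by the likelihood ratio between one client and two, analyze RAPPOR and two new mechanisms, and pose a general lower bound as their main open question. They also ask whether changing the state between reports helps. We answer both questions for re-identification in a crowd. A pointwise bound $L_J\le e^\gamma$ implies $\Lambda_N\le e^\gamma$, so our results also bound such a parameter from below, though we claim no tightness for it. The home-and-work example is theirs, and our game is a form of the random-user model of Carey et al. [9].

Bassily and Smith [4] determined the one-time sample complexity $n_0$, and our upper bounds adapt the protocol of Bassily, Nissim, Stemmer and Thakurta [3]. Acharya and Sun [1] prove communication lower bounds for one-time protocols without public randomness, using the kernel of the channel. Theorem 4 uses a quantitative form of that argument, and its threshold $\alpha^{-2}$ is familiar from deterministic sketching [18]. Lemma 5 combines two ideas from sparse recovery: geometric superposition [13] and Gaussian channel capacity [21]. A bound on report length does not by itself imply linkability, because long reports can be independent. Theorem 1 and Lemma 4 supply that connection.

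Observation 1 is the barrier method of Batson, Spielman and Srivastava [5], with matrix summands as in [11] and the dimension-free potential of Chkifa, Dolbeault, Krieg and Ullrich [10]. Lemma 3 is related to partitioning into expanders [20], but its cells may overlap and need not expand internally. Passing from an isoperimetric inequality to a flow follows Benjamini and Schramm [6], and the random signs in (11) are standard for interlaced mixing [7]. Observation 2 is a dual Khintchine inequality, proved by iterated truncation as in [16]. Correlated randomized responses with pure privacy cost $O(\sqrt T)$, as in Theorem 3(c), appear in [8, 19].

## 8 Summary

Apart from a residual of the size that budget splitting allows, everything a longitudinally private protocol conveys in a round can be conveyed by a permanent randomized response. The number of values that this response takes in a crowd is at most a constant times the number of clients who can already be re-identified. RAPPOR's two-stage architecture is thus optimal up to constants for every task over long collections. For frequent strings, the optimum in a large crowd is $\Theta(\alpha^{-1}\ln d)$ re-identified clients, unless the population grows in proportion to the number of rounds.

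## Appendix

### Selecting Centers

**Observation 1.** *Let $a$ be a finite random variable, let $u_a\in\mathbb R^k$ with $k\ge 1$, and let the matrices $M_a$ be positive semidefinite. Suppose $E\,u_au_a^\top=I$ and $M:=E\,M_a\preceq I$. Let $r\ge\max\{k,\operatorname{tr}M\}$ be an integer. Then there are points $a_1,\dots,a_{8r}$ and weights $w_j>0$ with*
$$\sum_jw_ju_{a_j}u_{a_j}^\top\succeq I,\qquad\sum_jw_jM_{a_j}\preceq9I.$$

*Proof.* Put $\delta=1/(4r)$ and $\zeta=1/r$. Starting from identity matrices, we make the updates
$$A\leftarrow A-\delta I+wu_au_a^\top,\qquad B\leftarrow B+\zeta M-wM_a,$$
keeping $A$ and $B$ positive definite, with $\operatorname{tr}A^{-1}\le r$ and $\operatorname{tr}(MB^{-1})\le r$. After $8r$ updates, positive definiteness gives both conclusions.

To make one update, let $X=(A-\delta I)^{-1}$ and $Y=(B+\zeta M)^{-1}$. Since $A\succeq I/r$, the matrix $X$ is positive definite and $\operatorname{tr}X\le4r/3$. The resolvent identity gives
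$$\operatorname{tr}X-\operatorname{tr}A^{-1}\le\delta\operatorname{tr}X^2,\qquad\operatorname{tr}(MB^{-1})-\operatorname{tr}(MY)\ge\zeta\operatorname{tr}(MYMY).$$
Define
$$\mathrm{lo}(a)=\frac{u_a^\top X^2u_a}{\delta\operatorname{tr}X^2}-u_a^\top Xu_a,\qquad\mathrm{up}(a)=\frac{\operatorname{tr}(MYM_aY)}{\zeta\operatorname{tr}(MYMY)}+\operatorname{tr}(YM_a),$$
with $\mathrm{up}=0$ if $M=0$. Then $E\,\mathrm{lo}\ge4r-4r/3>2r\ge E\,\mathrm{up}$. Choose $a$ with $\mathrm{lo}(a)>\mathrm{up}(a)\ge0$, and set $w=1/\mathrm{lo}(a)$.

By the Sherman–Morrison formula, the new value of $\operatorname{tr}A^{-1}$ is $\operatorname{tr}X-\delta\operatorname{tr}X^2$, which is at most the old value.

The matrix $H=wY^{1/2}M_aY^{1/2}$ has trace less than $1$. Hence the new $B$ is positive definite, and $(I-H)^{-1}\preceq I+H/(1-\operatorname{tr}H)$. The new value of $\operatorname{tr}(MB^{-1})$ is therefore at most
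$$\operatorname{tr}(MY)+\frac{\operatorname{tr}(MYM_aY)}{1/w-\operatorname{tr}(YM_a)}\le\operatorname{tr}(MY)+\zeta\operatorname{tr}(MYMY),$$
which is at most the old value. ∎

### Prescribing Marginals

**Observation 2.** *Let $Y_1,\dots,Y_T$ be independent finite random variables, and let $\kappa>0$. Suppose the functions $r_t(Y_t)$ have mean zero, $|r_t|\le\kappa$ and $\sum_t\|r_t\|^2\le\kappa^2$. Then some function $G(Y_1,\dots,Y_T)$ satisfies $|G|\le12\kappa$ and $E[G\mid Y_t]=r_t$ for every $t$.*

*Proof.* Let $X=\sum_tr_t(Y_t)$. Let $\operatorname{clip}$ denote truncation to $[-3\kappa,3\kappa]$, and put $u(x)=x-\operatorname{clip}(x)$. Set $G_1=\operatorname{clip}(X)-E\operatorname{clip}(X)$, so that $|G_1|\le6\kappa$. The remaining errors are the mean-zero functions
$$r'_t=r_t-E[G_1\mid Y_t]=E[u(X)\mid Y_t]-E\,u(X).$$

These are projections of $u(X)$ onto mutually orthogonal subspaces. Since $|u(x)|\le x^2/(12\kappa)$ and $E\,X^4\le4\kappa^4$, we get $\sum_t\|r'_t\|^2\le E\,u(X)^2\le\kappa^2/36$.

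Next, the function $x\mapsto E\,u(X-r_t(Y_t)+x)$ is Lipschitz on $[-\kappa,\kappa]$, with constant at most $P(|X-r_t(Y_t)|\ge2\kappa)\le1/4$. Hence $|r_t'|\le\kappa/2$.

The functions $r'_t$ thus satisfy the hypotheses with $\kappa/2$ in place of $\kappa$. Repeating the construction gives $G_2,G_3,\dots$, with $|G_j|\le6\kappa/2^{j-1}$. Take $G=\sum_jG_j$. ∎
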